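# One Function Value per Sample: Nearly Tight Query Bounds for Incremental Zeroth-Order Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZIVR framework of Zhang and Tang reduces variance in zeroth-order composite finite sums using two function values per sampled component. We study what is possible in the non-convex setting with one. Components are drawn independently and uniformly, their indices are visible, and each draw yields one exact value. Consider $n$ $L$-smooth components on $\mathbb R^d$, a convex regularizer, an initial gap $\Delta$, and $H=L\Delta/\epsilon\ge16$. We reach a squared gradient mapping norm of at most $\epsilon$ with $O(n(d+\ln n)+WH)$ expected queries, where
$$W=d\sqrt n+\min\{(nd)^{2/3},\,n^{3/4}d^{1/4}\}.$$
Conversely, let $\Lambda=\exp(C\sqrt{\ln(ndH)})$ for an absolute constant $C$. If $d\ge\Lambda$, every randomized algorithm in this model needs $(nd+WH)/\Lambda$ queries. The complexity therefore has three regimes, with transitions at $d=n^{1/5}$ and $d=n^{1/3}$.

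## 1 Introduction

Zeroth-order methods optimize a function using only its values. When the function is an average over many samples, one would also like to spend few evaluations on each sample drawn. We study the limit of this economy for
$$\min_{x\in\mathbb R^d}\ h(x)=f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where the $f_i$ are smooth and possibly non-convex, and $\psi$ is convex.

Zeroth-order versions of SPIDER and SVRG [3, 4] evaluate a sampled component at several points. For $\psi=0$, SPIDER-SZO [3] has leading cost $O(d\sqrt n/\epsilon)$. Zhang and Tang [1] remove large batches by storing a Jacobian estimate. With $R$ two-point estimates per iteration, their method ZIVR uses $O(nd^{3/2}/(\sqrt R\epsilon))$ queries, and its best bound is $O(n^{2/3}d/\epsilon)$. Their later acceleration [2] concerns strongly convex problems.

The remaining reduction is from two values per draw to one. This is the natural restriction when a component is a randomly arriving user who can be shown only one decision per visit. Classical one-point estimators [5] and residual feedback [6] work under this restriction, but they do not exploit the fact that components recur. An algorithm with a table can do so.

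Existing lower bounds do not measure the cost of waiting for a component to recur. The first-order finite-sum bound $\Omega(n+\sqrt n/\epsilon)$ of Peng, Tang and Jia [7] lets the algorithm choose components. The stochastic zeroth-order bound of Xia and Yuan [8] permits arbitrary reuse of samples. We know of no earlier bound that exceeds $d\sqrt n/\epsilon$ in the one-value model.

**Table 1.** Coefficient of $1/\epsilon$ in the query complexity. Initialization terms are omitted.

| Result | Values per draw | Coefficient |
|---|---|---|
| SPIDER-SZO [3], $\psi=0$ | several | $O(d\sqrt n)$ |
| ZIVR [1], $R=1$ | 2 | $O(nd^{3/2})$ |
| ZIVR [1], best batch size | 2 | $O(n^{2/3}d)$ |
| Theorem 1 | 1 | $O(W)$ |
| Theorem 2, all algorithms, $d\ge\Lambda$ | 1 | $\Omega(W/\Lambda)$ |

### 1.1 Main Contributions

1. We give a one-value algorithm whose leading term improves the best bound of [1] by a factor of order at least $\min\{d^{1/3},n^{1/6}\}$. It uses components that happen to be drawn three or four times in quick succession.
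2. For $d\ge\Lambda$, we show that this algorithm is optimal up to the subpolynomial factor $\Lambda$. The lower bound allows unlimited memory and advance knowledge of all draws.

The algorithm borrows capped steps from [3], nested reference points from [9], and the three-point identity from [10]. Its differences between successive visits resemble residual feedback [6].

The lower bound uses hidden directions and flat gates as in [11, 12]. Its $d\sqrt n$ part adapts the weak hiding idea of [7]. Other hard instances in low dimension appear in [13, 14]. The ingredient behind the two new exponents is a multiscale noise that conceals the objective from any three observations of a component, at a cost controlled by their ages.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants in $O(\cdot)$ are absolute. Throughout,
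$$H=L\Delta/\epsilon,\qquad W_0=\min\{(nd)^{2/3},n^{3/4}d^{1/4}\},\qquad W=d\sqrt n+W_0.$$

## 2 Problem Formulation

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$. The function $\psi$ is convex and lower semicontinuous, $\psi(0)$ is finite, and $h(0)-\inf h\le\Delta$.

The algorithm knows $n,d,L,\Delta,\epsilon$ and can evaluate the proximal operator of $\psi$. Let $i_1,i_2,\dots$ be independent and uniform on $[n]$. The $k$-th query to the **one-value oracle** is a point $x\in\mathbb R^d$, and the reply is $(i_k,f_{i_k}(x))$. We consider two timings.

- **Blind.** The index $i_k$ is revealed after the point is chosen.
- **Announced.** The whole index sequence is revealed at the start.

Our upper bound holds for the blind oracle and our lower bound for the announced one. Both therefore apply to either timing.

As in [1], stationarity is measured by the gradient mapping, here
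$$\mathfrak g(x)=L\big(x-\operatorname{prox}_{\psi/L}(x-\nabla f(x)/L)\big).$$

**Definition 1.** An algorithm *solves (1) with $N$ queries* if, on every instance satisfying Assumption 1, it makes at most $N$ queries in expectation and returns $\hat x$ with $\mathbb E\|\mathfrak g(\hat x)\|^2\le\epsilon$.

## 3 Algorithm

**Shrinking walks.** A blind algorithm cannot tailor a query to its component. It can, however, tailor its next move. Given $0<\beta\le1/2$, a *walk at $x$* is a sequence
$$x^{(0)}=x,\qquad x^{(a)}=x^{(a-1)}+\beta^ap_a.$$
Suppose $f_i$ is observed at $x^{(a-1)}$, and we then choose $p_a$. All later moves are much shorter. Hence any later value of $f_i$ on the walk gives its derivative along $p_a$.

**Lemma 1.** If every $\|p_a\|\le R$, then for $a\le a'$,
$$\left|\frac{f_i(x^{(a')})-f_i(x^{(a-1)})}{\beta^a}-\langle\nabla f_i(x),p_a\rangle\right|\le2\beta R\|\nabla f_i(x)\|+4\beta LR^2.$$

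**Full gradients.** The routine $\mathrm{Full}(x)$ queries the current point of a walk at $x$. When a component appears for the $c$-th time, with $c\le d$, the walk moves along the coordinate vector $e_c$. The routine stops when every component has appeared $d+1$ times, and averages the resulting gradient estimates.

**Sieves.** Fix a target $M\ge1$ and a number of stages $\kappa\in\{3,4\}$. Put $\rho=\frac12\min\{1,(M/n)^{1/\kappa}\}$ and $\mathcal A_0=[n]$.

Stage $t$ makes queries until $\lceil\rho|\mathcal A_{t-1}|\rceil$ distinct members of $\mathcal A_{t-1}$ have appeared. They form $\mathcal A_t$, and the first value of each in this stage is stored. The members of $\mathcal A_\kappa$ are the *survivors*. The procedure is repeated independently until there are at least $M$ survivors in total.

Two consecutive stages measure $\langle\nabla f_i(x),p_i\rangle$, where $p_i$ may depend on $i$. The first queries along a walk at $x$, moving along $p_i$ whenever it admits $i$. The second queries the endpoint of that walk.

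**Gradient differences.** Suppose $\|x'-x\|\le r$ and $b\ge1$. The routine $\mathrm{Diff}(x,x',r,b)$ uses the cheaper of the following estimators. All directions $u$ are independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$.

*Four stages.* Assign a direction $u_i$ to each component, afresh in each repetition. Measure its derivative along $u_i$ at $x$ and at $x'$, with target $M=db$. Average
$$d\,\langle\nabla f_i(x')-\nabla f_i(x),u_i\rangle u_i$$
over the survivors.

*Three stages.* Let $\mathcal D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$. In stage one, query $x'+ru$ with a fresh $u$ each time. Let $y_i=x'+ru_i$ be the point stored for $i$. Use the next two stages to measure the derivative at $x$ along $y_i-x$. They also approximate $f_i(x)$. Average $(d/r)\mathcal D_i(y_i,x)u_i$, with target $M=5d^2b$. Subtract an independent average of $(d/r)\mathcal D_i(y_i,x')u_i$, obtained in the same way.

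**Algorithm 1.** Set
$$s=\frac{\sqrt\epsilon}{80L},\qquad K=\lceil3200H\rceil,\qquad q=\lceil\log_2\sqrt n\rceil,\qquad b_j=4^j2^{\min\{j,q-j\}/4}.$$
Run the routines with tolerance $\delta=Ls/(q+1)$, in the sense of Lemma 2 below.

1. Start at $x_0=0$. For $k=0,\dots,K-1$:
   - Let $j\le q$ be maximal such that $2^j$ divides $k$.
   - If $j=q$, set $g_k=\mathrm{Full}(x_k)$. Otherwise set $g_k=g_{k-2^j}+\mathrm{Diff}(x_{k-2^j},x_k,2^js,b_j)$.
   - Set $p_k=\operatorname{prox}_{\psi/L}(x_k-g_k/L)-x_k$ and $x_{k+1}=x_k+\min\{1,s/\|p_k\|\}p_k$.
2. Choose $\hat x$ uniformly from $x_0,\dots,x_{K-1}$, and estimate $\mathfrak g(\hat x)$ using $\mathrm{Full}(\hat x)$.
3. Return $\hat x$ if the estimate has norm at most $3\sqrt\epsilon/4$. Otherwise restart.

**Remark 1.** A walk makes at most $nd$ moves, so its smallest move can have length $\beta^{nd}$. This uses the exactness of the oracle. If each index is shown before its query, as in ZIVR, walks are unnecessary. The two stages simply query $x$ and $x+\beta p_i$, and $\mathrm{Full}$ uses ordinary coordinate differences.

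## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** Under Assumption 1, for all $n,d\ge1$ and $H\ge16$, Algorithm 1 with the exact blind oracle returns $\hat x$ with $\|\mathfrak g(\hat x)\|^2\le\epsilon$ almost surely. Its expected number of queries is
$$O\big(n(d+\ln n)+WH\big).$$

### 4.2 Lower Bound

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $H\ge16$ and $\Lambda=\exp(C\sqrt{\ln(ndH)})$, and suppose $d\ge\Lambda$. If a randomized algorithm solves (1) with $N$ queries to the announced one-value oracle, then
$$N\ge\frac{nd+WH}{\Lambda}.$$
This holds already for $\psi=0$.

Substituting powers of $n$ gives the exact exponents.

**Corollary 1.** Fix $a>0$ and $c\ge1/2$, and let $d=\lceil n^a\rceil$ and $H=n^c$. For either timing, the optimal query complexity is $Hn^{\omega(a)+o(1)}$ as $n\to\infty$, where
$$\omega(a)=\begin{cases}(2+2a)/3,&0<a\le1/5,\\ (3+a)/4,&1/5\le a\le1/3,\\ 1/2+a,&a\ge1/3.\end{cases}$$

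Thus one value per draw attains the exponent of SPIDER-SZO exactly when $a\ge1/3$.

The two new exponents have a simple interpretation. Among $N_0\le n$ draws, about $N_0^3/n^2$ components appear three times and about $N_0^4/n^3$ appear four times. One optimization step needs roughly $d^2$ triples or $d$ quadruples. These requirements give the two terms of $W_0$.

## 5 Complexity Analysis

The proofs of the lemmas are in the appendices.

### 5.1 Analysis of Algorithm 1

**Lemma 2.** After one preliminary call to $\mathrm{Full}(0)$, the algorithm can, for any $\delta>0$, choose $\beta$ in each later call so that the following hold.

1. $\mathrm{Full}(x)$ is within $\delta$ of $\nabla f(x)$. Every call, including the preliminary one, has expected cost $O(n(d+\ln n))$.
2. $\mathrm{Diff}(x,x',r,b)$ is within $\delta$ of a random vector with conditional mean $\nabla f(x')-\nabla f(x)$ and conditional mean square deviation at most $L^2r^2/b$. Its expected cost is $O(db+W_0b^{1/3})$.

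*Proof of Theorem 1.* Let $E_k=\|g_k-\nabla f(x_k)\|$. Unrolling $g_k$ gives one full gradient and at most one difference from each level $j<q$. The centered random errors are martingale differences. Their sum has second moment at most
$$L^2s^2\sum_{j<q}2^{-\min\{j,q-j\}/4}\le16L^2s^2.$$
The tolerances add at most $Ls$, so $\mathbb E E_k\le5Ls$.

Proximal optimality gives $\langle g_k,p_k\rangle+\psi(x_k+p_k)-\psi(x_k)\le-L\|p_k\|^2$. By smoothness of $f$ and convexity of $\psi$,
$$h(x_{k+1})-h(x_k)\le sE_k-\frac L2\|p_k\|\min\{s,\|p_k\|\}\le sE_k-\frac{Ls}2\|p_k\|+\frac{Ls^2}2.$$
Non-expansiveness gives $\|\mathfrak g(x_k)\|\le L\|p_k\|+E_k$. Summing over $k$, the candidate in Step 2 satisfies
$$\mathbb E\|\mathfrak g(\hat x)\|\le\frac{2\Delta}{Ks}+16Ls\le20Ls=\frac{\sqrt\epsilon}4.$$
The estimate in Step 2 has error at most $\delta\le\sqrt\epsilon/4$. Hence each attempt is accepted with probability at least $1/2$, and an accepted point has $\|\mathfrak g(\hat x)\|\le\sqrt\epsilon$.

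Level $j<q$ is used at most $K2^{-j}$ times. The differences in one attempt therefore cost
$$O\Big(K\sum_{j<q}\big(d\,2^{j+(q-j)/4}+W_02^{-j/4}\big)\Big)=O(KW).$$
The full gradients cost $O((1+K/\sqrt n)\,n(d+\ln n))$. Since $\sqrt n\ln n=O(W_0)$, the theorem follows. ∎

### 5.2 The Hard Instance

Let $B=\lceil\exp\sqrt{\ln(ndH)}\rceil$. We write $X\lesssim Y$ if $X\le B^cY$ for an absolute constant $c$. The hypothesis $d\ge\Lambda$ gives $B\ge e^C$ and $d\ge\Lambda\ge B^{C/2}$. We choose $C$ last. We may therefore assume that $B$ is large and that $d$ exceeds any fixed power of $B$.

Call an event *rare* if its probability is at most $e^{-B}$. We use only $(ndH)^{O(1)}\le e^{O(\ln^2B)}$ rare events, so their total probability is below $1/10$.

**Coordinates and secrets.** Take a complete ordered $B$-ary tree of height $m$ with $T=B^m\le H$ leaves. Then $m\le\ln B$. The children of a node $\nu$ are $\nu1,\dots,\nu B$. Write
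$$x=(z_0,z_1,\dots,z_m),\qquad z_0\in\mathbb R^D,\qquad z_j=(z_{j,1},\dots,z_{j,B})\in(\mathbb R^{B^4})^B,$$
where $D=d-mB^5\ge d/2$. Put $x_{\le j}=(z_0,\dots,z_j)$.

Fix smooth, nonnegative, nondecreasing functions $\theta,\phi,\eta$ with compactly supported derivatives, such that:

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\phi'\ge3$ on $[-1,2]$;
- $\eta=0$ on $(-\infty,1]$, and $\eta'\ge4+2\|\theta'\|_\infty(1+\|\phi\|_\infty)$ on $[2,3]$.

Let $C_0=9+\|\eta\|_\infty+\|\phi\|_\infty$ and $r_j=(C_0B)^j$. Then $B^j\le r_j\lesssim B^j$ for $j\le m+1$. Define the cutoffs
$$\chi(z)=1-\theta(\|z\|^2-1),\qquad\chi_j=\chi\Big(\frac{z_j}{Br_j}\Big),\qquad\tilde\chi_j=\chi\Big(\frac{x_{\le j}}{4Br_j}\Big).$$

The *secrets* are independent random vectors of two kinds.

- Each leaf $\lambda$ has a *key* $v_\lambda\sim\mathcal N(0,I_D/D)$. Put $w_\lambda=\langle v_\lambda,z_0\rangle$.
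- Each node $\nu$ of height $j\ge1$ has uniform unit *links* $u_{\nu,t}\in\mathbb R^{B^4}$, for $t\in[B]$. Put $w_{\nu,t}=\langle u_{\nu,t},z_{j,t}\rangle/r_j$.

**The objective.** For a leaf, set $P_\lambda=4\chi_0w_\lambda$ and $\Gamma_\lambda=\chi_0\theta(w_\lambda-1)$. For a node of height $j\ge1$, set
$$a_{\nu,t}=\big(1-\theta(w_{\nu,t}-2)\big)\prod_{t'<t}\theta(w_{\nu,t'}-2),\qquad\Gamma_\nu=\chi_j\,\theta(w_{\nu,B}-1),$$
$$P_\nu=\chi_j\sum_{t=1}^B\Big[r_j\eta(w_{\nu,t})+a_{\nu,t}\big(P_{\nu t}+r_j\Gamma_{\nu t}\,\phi(w_{\nu,t})\big)\Big].\tag{2}$$
The weights $a_{\nu,t}$ are nonnegative and sum to at most one. They select the first unfinished child. Finishing that child switches on $\Gamma_{\nu t}$, which reveals the link to the next child.

Let $\Phi_j=\sum_{l\le j}\|z_l\|^2/(2r_l)$ and $F=\Phi_m-P_{\rm root}$. Define node weights by $\Omega_{\rm root}=\chi_m$ and $\Omega_{\nu t}=\Omega_\nu a_{\nu,t}\chi_{j-1}$.

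**The components.** Fix a noise level $\ell$ and a height $J\le m$. For each $i$ and each node $\nu$ of height $j\le J$, let
$$Q_{i,\nu}=\ell\Big(r_j^2\zeta^{(0)}+\frac{r_j}{\sqrt D}\langle\zeta^{(1)},z_0\rangle+r_j\langle\zeta^{(2)},(z_1,\dots,z_j)\rangle+\zeta^{(3)}\|x_{\le j}\|^2\Big).\tag{3}$$
All coefficients are independent standard Gaussians, drawn separately for each $(i,\nu)$. Collect them in a vector $\zeta$. The components are
$$f_i=F+\sum_{j\le J}\ \sum_{\nu\text{ of height }j}\Omega_\nu\tilde\chi_jQ_{i,\nu}.$$

We use two settings, each with a phase length $N_0$. The absolute constants are chosen in the order $c_1,c_2,C$, each sufficiently large.

- **Setting A.** $\ell=\sqrt n/B^{c_1}$, $N_0=\lfloor nd/B^{c_2}\rfloor$ and $J=0$.
- **Setting B**, used only when $W_0\ge d\sqrt n$. Here $\ell=1$, $N_0=\lfloor W_0/B^{c_2}\rfloor$, and $J$ is the least integer with $B^JN_0\ge n$.

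In Setting B we have $d\le n^{1/3}$, so $N_0<n$.

**Lemma 3.** Outside a union of rare events, each $f_i$ is $L_0$-smooth and $f(0)-\inf f\le\Delta_0$, for deterministic bounds $L_0\lesssim1+\ell$ and $\Delta_0\lesssim T$. Moreover, $\|\nabla f(x)\|\ge1/2$ whenever $\Gamma_{\rm root}(x)=0$.

### 5.3 Analysis for the Lower Bound

Split the first $TN_0$ queries into phases of length $N_0$, assigned to the leaves from left to right. A key is *live* until the end of its leaf's phase. The link $u_{\nu,t}$ is live until the end of the last phase below $\nu t$.

A point *exposes* a secret at height $j$ if $\|z_j\|\le4Br_j$ and the corresponding $w$ exceeds $1$.

Consider phase $\tau$, with leaf $\lambda$. Define $f_i^\tau$ by replacing every live secret in $f_i$ by zero, except that $v_\lambda$ is kept in $P_\lambda$. The *truncated oracle* answers with $f_i^\tau$ in this phase.

**Lemma 4.** If $x$ exposes no live secret, then $f_i(x)=f_i^\tau(x)$. Also,
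$$f_i^\tau=F^\tau-4\Omega_\lambda^\tau\langle v_\lambda,z_0\rangle+\sum_{j\le J}\ \sum_{\nu\text{ of height }j}\Omega^\tau_\nu\tilde\chi_jQ_{i,\nu}.\tag{4}$$
Here $F^\tau$ and $\Omega_\nu^\tau$ depend only on secrets that are no longer live. If all leaves below $\nu$ come after $\lambda$, then $\Omega_\nu^\tau=0$.

The central estimate says that a change in the current key can be cancelled by a much smaller change in the noise.

**Lemma 5.** Outside a union of rare events involving only the indices, the following holds for each phase $\tau$ of the truncated interaction. Suppose no query in phases $1,\dots,\tau$ exposes a link while that link is live. Then there is a linear map $S$, determined by these queries, the indices and the links, such that
$$\|S\|_F^2\le B^{-4}D.$$
For every $e\in\mathbb R^D$, replacing $(v_\lambda,\zeta)$ by $(v_\lambda+e/\sqrt D,\ \zeta+Se)$ changes none of the answers in these phases.

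We use two standard Gaussian facts.

**(G1)** After adaptively chosen linear measurements of a standard Gaussian vector, its conditional law is Gaussian. The covariance is the orthogonal projection onto the common kernel of the measurements. This follows by conditioning on one measurement at a time.

**(G2)** Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$, with $\Sigma\preceq I/D$. For $0<t\le1$,
$$\mathbb P(\langle Z,y\rangle>t\|y\|)\le e^{-Dt^2/2},\qquad\mathbb P\big(\big|\|Z\|^2-\operatorname{tr}\Sigma\big|\ge t\big)\le2e^{-Dt^2/16}.$$
The second bound follows from [15, Lemma 1]. By Anderson's inequality [16], its lower-tail part also holds after adding a fixed vector to $Z$.

*Proof of Theorem 2.* By Markov's inequality, on each admissible instance the algorithm has probability at least $1/2$ of stopping within $4N$ queries with $\|\nabla f(\hat x)\|^2\le4\epsilon$. Call this event *success*.

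**Step 1: the term $nd$.** Take $f_i(x)=\frac L2\|x\|^2-\langle g_i,x\rangle$ with independent $g_i\sim\mathcal N(0,16\epsilon nI/d)$, and let $\bar g$ be their mean. By (G2), outside a rare event the gap $\|\bar g\|^2/(2L)$ is at most $16\epsilon/L\le\Delta$.

After at most $nd/2$ queries, (G1) shows that the conditional covariance of $\bar g$ is at most $16\epsilon I/d$ and has trace at least $8\epsilon$. By (G2), $\|L\hat x-\bar g\|^2>4\epsilon$ outside a rare event. Hence $N\ge nd/8$.

**Step 2: links remain hidden.** Return to the instance of Section 5.2, and run any algorithm against the truncated oracle. The queries made while a link is live are independent of that link. For a uniform unit vector $u\in\mathbb R^k$, the spherical cap bound is $\mathbb P(u_1>t)\le e^{-kt^2/2}$. A given query therefore exposes a given live link with probability at most $e^{-B^2/32}$, which is rare.

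**Step 3: keys remain hidden.** Fix a phase $\tau$ with leaf $\lambda$, and put $\delta=B^{-4}$. Condition on the indices, the algorithm's coins and all secrets except $v_\lambda$. By (4), the answers through phase $\tau$ are adaptive affine measurements of the standard Gaussian vector $(\sqrt Dv_\lambda,\zeta)$.

Given these answers, write $v_\lambda=\mu+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma\preceq I/D$. When Lemma 5 applies, the kernel in (G1) contains the graph of $S$. The projection onto that graph has upper left block $(I+S^TS)^{-1}\succeq I-S^TS$. Therefore $\operatorname{tr}\Sigma\ge1-\delta$.

Apply (G2) unconditionally to $v_\lambda$ and conditionally to $Z$. Outside rare events,
$$\|v_\lambda\|^2\le1+\delta,\qquad\|Z\|^2\ge1-2\delta,\qquad\langle\mu,Z\rangle\ge-\delta\|\mu\|.$$
Thus $\|\mu\|^2\le3\delta+2\delta\|\mu\|$, which gives $\|\mu\|\le3\sqrt\delta$.

All queries through phase $\tau$ are fixed by the conditioning. Outside further rare events, those with $\|z_0\|\le4B$ satisfy
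$$\langle v_\lambda,z_0\rangle\le4B(3\sqrt\delta+\delta)<1.$$

Consequently, with probability at least $9/10$ no live secret is ever exposed. By Lemma 4, the true and truncated interactions then coincide. The secret in $\Gamma_{\rm root}$ is live throughout, so $\Gamma_{\rm root}=0$ at all $TN_0$ queries.

**Step 4: scaling.** With $\gamma=5\sqrt\epsilon$, replace $f_i(x)$ by
$$\frac{\gamma^2L_0}{L}\,f_i\Big(\frac{Lx}{\gamma L_0}\Big).$$
On the event of Lemma 3, the new components are $L$-smooth and the gap is at most $25\epsilon L_0\Delta_0/L$. Points corresponding to $\Gamma_{\rm root}=0$ have squared gradient norm above $4\epsilon$.

Choose an absolute $c_3\ge0$ with $25L_0\Delta_0\le B^{c_3}(1+\ell)T$. Take the largest $m\ge J$ such that $B^{c_3}(1+\ell)B^m\le H$.

Suppose such an $m$ exists, and count the output as one more query. The event of Lemma 3 and success occur together with probability at least $9/20$. If $4N+1\le TN_0$, this contradicts Step 3. Thus $4N+1>TN_0$. Maximality of $m$ gives $d\sqrt nH\lesssim N$ in Setting A, and $W_0H\lesssim N$ in Setting B.

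If no such $m$ exists, then $H\lesssim\sqrt n$ in Setting A, or $H\lesssim n/W_0$ in Setting B. The same conclusions then follow from Step 1.

Altogether $nd+WH\lesssim N$. Taking $C$ large proves the theorem. ∎

**Remark 2.** Step 1 and Setting A do not use the randomness of the indices. Under the same hypotheses, $(nd+d\sqrt nH)/\Lambda$ is thus a lower bound even when components may be chosen, as in [1]. Only the term $W_0$ is specific to one value per draw.

## 6 Conclusion

For non-convex composite finite sums with exact evaluations, one value per sampled component suffices to improve the leading term of ZIVR. When $d\ge\Lambda$, the resulting complexity is optimal in the one-value model up to the factor $\Lambda$. We have not removed this factor or determined the complexity for $d<\Lambda$. The blind oracle with limited numerical precision also remains open.

## References

1. S. Zhang and Y. Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
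2. S. Zhang and Y. Tang. ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096.
3. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
4. K. Ji, Z. Wang, Y. Zhou and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
5. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.
6. Y. Zhang, Y. Zhou, K. Ji and M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. Automatica, 2022.
7. Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
8. Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
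9. D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.
10. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim., 1993.
11. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
12. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
13. S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.
14. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
15. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
16. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

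## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $x^{(a')}-x^{(a-1)}=\beta^a(p_a+e)$, where $\|e\|\le2\beta R$ and $\|p_a+e\|\le2R$. The segment between these points lies within $2\beta R$ of $x$. Apply the mean value theorem and $L$-smoothness. ∎

*Proof of Lemma 2.* By Chernoff and union bounds, $O(n(d+\ln n))$ draws contain every index $d+1$ times with probability at least $1/2$. This gives the expected cost of $\mathrm{Full}$.

Run the preliminary call with $\beta=1/(8\sqrt d)$. By Lemma 1, its component estimates satisfy
$$\|\hat g_i-\nabla f_i(0)\|\le\|\nabla f_i(0)\|/4+L/2.$$
Hence $\|\nabla f_i(x)\|\le2\|\hat g_i\|+L+L\|x\|$ for every $x$. With this known bound, $\beta$ can be chosen to make all value and derivative errors as small as required. It remains to analyze the estimators with exact values and derivatives.

*Cost of a sieve.* Let $n_t=|\mathcal A_t|$. Until stage $t$ ends, at least $n_{t-1}/2$ eligible indices remain. Its expected length is therefore at most $2n\,n_t/n_{t-1}$. Since $n_{t-1}\ge n\rho^{\kappa-1}$ and $n\rho^\kappa\ge2^{-\kappa}$, we have $n_t/n_{t-1}\le17\rho$. One repetition yields at least $2^{-\kappa}\min\{n,M\}$ survivors. The total expected cost is thus
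$$O(M+n^{1-1/\kappa}M^{1/\kappa}).\tag{5}$$

*Accuracy.* In each repetition, the survivors form a uniform subset of fixed size, independent of their directions. Sampling without replacement gives nonpositive cross terms in the variance. An average is therefore unbiased, with mean square deviation at most the second moment of one term divided by $M$.

A four-stage term has the required mean and second moment at most $dL^2r^2$. For three stages, use the identity
$$\mathcal D_i(y,x)-\mathcal D_i(y,x')=\mathcal D_i(x',x)+\langle\nabla f_i(x')-\nabla f_i(x),y-x'\rangle$$
with $y=x'+ru$. Since $\mathbb Eu=0$ and $\mathbb Euu^T=I/d$, the mean is correct. The bounds $|\mathcal D_i(y,x)|\le2Lr^2$ and $|\mathcal D_i(y,x')|\le Lr^2/2$ give mean square deviation at most $5d^2L^2r^2/M$.

*Choice of estimator.* By (5), four stages cost $O(db+n^{3/4}d^{1/4}b^{1/4})$. If $d^2b\le n$, three stages cost $O((nd)^{2/3}b^{1/3})$. Otherwise $n\le(nd)^{2/3}b^{1/3}$, and four stages cost $O(db+n)$. These bounds give $O(db+W_0b^{1/3})$. ∎

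## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Outside rare events, all keys have norm in $[0.9,1.1]$. Likewise, every noise coefficient, and $\sqrt n$ times its average over $i$, has absolute value at most $B$. Assume these bounds. Induction in (2) gives $|P_\nu|\le r_{j+1}$ at height $j$, and the same bound holds for the sum in (2).

*Smoothness.* At height $j$, the weight $\Omega_\nu$ is $\chi_j$ times one factor $\chi_la_{\nu',t}$ for each proper ancestor $\nu'$, of height $l>j$. For fixed $\nu'$, these factors sum over $t$ to at most one. The norms of their first and second derivatives sum to $\lesssim r_l^{-1}$ and $\lesssim r_l^{-2}$.

The product rule produces at most $(m+1)^2$ terms, each differentiating at most two factors. Summing from the bottom of the tree upward gives
$$\sum_{\nu\text{ of height }j}\|\nabla^k\Omega_\nu\|\lesssim r_j^{-k},\qquad k=0,1,2.\tag{6}$$

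Unrolling (2) gives $P_{\rm root}=\sum_\nu\Omega_\nu q_\nu$. Here $q_\lambda=4w_\lambda$ at a leaf, and at other nodes
$$q_\nu=r_j\sum_t\big[\eta(w_{\nu,t})+a_{\nu,t}\Gamma_{\nu t}\phi(w_{\nu,t})\big].$$
On the support of $\Omega_\nu$, we have $\|\nabla^kq_\nu\|\lesssim r_j^{2-k}$ for $k\le2$. Similarly, $\|\nabla^k(\tilde\chi_jQ_{i,\nu})\|\lesssim\ell r_j^{2-k}$. With (6), these bounds give $\|\nabla^2f_i\|\lesssim1+\ell$ and
$$\|\nabla(f-F)\|\lesssim\frac{\ell r_J}{\sqrt n},\qquad|f-F|\lesssim\frac{\ell r_J^2}{\sqrt n}.$$
The implicit exponents do not depend on $c_1$ or $c_2$.

In Setting A, $\ell r_J/\sqrt n=B^{-c_1}$. In Setting B, it is $\lesssim\sqrt n/N_0\le2B^{c_2}/d$. Our choice of constants therefore gives $\|\nabla(f-F)\|\le1/2$ and $|f-F|\le r_J$. The gap is at most $2r_{m+1}+2r_J\lesssim T$.

*Large gradients.* We prove by induction on the height $j$ that, for every $c\ge0$,
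$$\Gamma_\nu(x)<1\quad\Longrightarrow\quad\|\nabla(\Phi_j-P_\nu-c\Gamma_\nu)(x)\|\ge1.\tag{7}$$
At the root, with $c=0$, this finishes the lemma.

First suppose $\|z_j\|>Br_j$. The $z_j$-gradient of $\Phi_j-c\Gamma_\nu$ has the form $c'z_j/r_j-c''u$, where $c'\ge1$ and $u$ is the secret in $\Gamma_\nu$. If $c''\ne0$, the corresponding $w$ lies in $(1,2)$, so the component of $z_j/r_j$ along $u$ has length at most $3$. This gradient therefore has norm at least $B-3$.

On the other hand, $\|\nabla_{z_j}P_\nu\|=O(\sqrt B)$. This is immediate at a leaf. At other nodes, the cutoff contributes $O(1)$, and each of the $B$ blocks contributes $O(1)$ because
$$\sum_{t'}\left|\frac{\partial a_{\nu,t'}}{\partial w_{\nu,t}}\right|\le2\|\theta'\|_\infty.\tag{8}$$
Thus (7) holds for large $B$.

Now suppose $\|z_j\|\le Br_j$, so that $\chi_j=1$ and $\nabla\chi_j=0$. At a leaf, $w_\lambda<2$. The gradient in (7) has inner product at most $2-4(0.9)^2<-1.1$ with $v_\lambda$, which proves (7).

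At any other node, $w_{\nu,B}<2$. Let $t$ be the first index with $w:=w_{\nu,t}<3$. The term $-c\Gamma_\nu$ can only decrease the derivative along $u_{\nu,t}$. If $w\le2$, then $a_{\nu,t}=1$, the other weights are zero, and all weights have zero gradient. There are three cases.

- If $2<w<3$, then by (8) the derivative along $u_{\nu,t}$ is at most $3-\eta'(w)+2\|\theta'\|_\infty(1+\|\phi\|_\infty)\le-1$.
- If $w\le2$ and $\Gamma_{\nu t}=1$, that derivative is at most $w-\phi'(w)\le-1$.
- If $w\le2$ and $\Gamma_{\nu t}<1$, the gradient in $x_{\le j-1}$ equals that of $\Phi_{j-1}-P_{\nu t}-r_j\phi(w)\Gamma_{\nu t}$. The induction hypothesis applies. ∎

*Proof of Lemma 4.* Every occurrence of a link at height $j$ is multiplied by $\chi_j$. If a live link $u_{\nu,t}$ is not exposed, then $\chi_j=0$ or $w_{\nu,t}\le1$. In the latter case, $\eta(w_{\nu,t})$, $\theta(w_{\nu,t}-1)$ and $\theta(w_{\nu,t}-2)$ vanish, as they do for a zero link.

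The remaining occurrence, $\phi(w_{\nu,t})$, is multiplied by $\Gamma_{\nu t}$. The secret in $\Gamma_{\nu t}$ is live in exactly the same phases as $u_{\nu,t}$, so this factor vanishes. Similarly, $\Gamma_{\lambda'}=0$ for each live, unexposed key $v_{\lambda'}$.

If all leaves below a node come after $\lambda$, its weight contains a factor $\chi_j\theta(w_{\nu,t}-2)$ with $\lambda$ below or equal to $\nu t$. This link is live, so the weight vanishes. Hence later keys and later noise do not contribute. What remains is (4). ∎

## Appendix C: Proof of Lemma 5

### C.1 Interpolation at Three Points

**Lemma 6.** Let $G$ be a smooth vector-valued map whose value and first two derivatives have norm at most $1$ everywhere. Let $0,y,y'$ be distinct, with $\|y\|\le\|y'\|$. There are a matrix $A$ and a vector $b$ such that
$$G(x)=G(0)+Ax+\|x\|^2b\qquad\text{for }x\in\{y,y'\},$$
with $\|A\|_F\le26$ and $\|b\|\le26/\max\{1,\|y'\|\}$.

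If $G(y)=G(y')=0$, one can instead achieve $\|A\|_F\le2/\|y\|$ and $\|b\|\le3/(\|y\|\|y'\|)$.

*Proof.* Write $x^*=x/\|x\|^2$. For any map $R$, put $\varphi(x)=R(x)/\|x\|^2$ and
$$A'=\frac{(\varphi(y)-\varphi(y'))(y^*-y'^*)^T}{\|y^*-y'^*\|^2},\qquad b=\varphi(y')-A'y'^*.$$
Then $R(x)=A'x+\|x\|^2b$ at $y$ and $y'$. Since $\|y^*-y'^*\|=\|y-y'\|/(\|y\|\|y'\|)$,
$$\|A'\|_F=\frac{\|\varphi(y)-\varphi(y')\|\,\|y\|\,\|y'\|}{\|y-y'\|},\qquad\|b\|\le\|\varphi(y')\|+\frac{\|A'\|_F}{\|y'\|}.$$
Taking $R\equiv-G(0)$ proves the second claim.

For the first, take $R(x)=G(x)-G(0)-G'(0)x$ and $\kappa=\min\{1,\|y'\|\}$. For $0<\|x\|\le\|y'\|$, we have $\|R'(x)\|\le2\kappa$. Hence $\|\varphi(x)\|\le2\kappa/\|x\|$ and $\|\varphi'(x)\|\le6\kappa/\|x\|^2$.

If $\|y-y'\|\ge\|y'\|/2$, the bound on $\varphi$ gives $\|A'\|_F\le8\kappa$. Otherwise the segment from $y$ to $y'$ stays at distance at least $\|y'\|/2$ from zero, and the bound on $\varphi'$ gives $\|A'\|_F\le24\kappa$. Thus $\|b\|\le26\kappa/\|y'\|$.

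Finally, set $A=A'+G'(0)\Pi$, where $\Pi$ projects onto the span of $y$ and $y'$. The added term has Frobenius norm at most $\sqrt2$. ∎

### C.2 Concealing the Key in One Component

We construct a map $S_i$ into the noise coefficients of each component $i$. These are disjoint coordinates, so $\|S\|_F^2=\sum_i\|S_i\|_F^2$. If no query to $i$ in phase $\tau$ has $\Omega_\lambda^\tau\ne0$, take $S_i=0$.

One construction is always available. Let $\Pi_i$ project onto the span of the $z_0$-parts of the queries to $i$ in this phase. Add $4\Pi_ie/\ell$ to the coefficient $\zeta^{(1)}$ of $Q_{i,\lambda}$. By (4), this cancels the change in the key, and this noise appears in no earlier answer. Its cost is
$$\|S_i\|_F^2\le16\,\ell^{-2}\cdot\#\{\text{queries to }i\text{ in phase }\tau\}.\tag{9}$$
In Setting A, the total is at most $16N_0/\ell^2\le B^{-4}D$, as required.

From now on consider Setting B. Let $\lambda=\nu_0,\nu_1,\dots,\nu_m$ be the ancestors of the current leaf, with $\nu_{l-1}=\nu_lt_l$. Let $I_j$ be the set of query times from the first phase below $\nu_j$ to the end of phase $\tau$. These windows are nested, and $|I_j|\le B^jN_0$.

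Take an index $i$ that occurs in $I_0$. For $a=2,3,4$, let $j_a$ be the least $j\le J$ such that $i$ occurs at least $a$ times in $I_j$. Put $j_a=J+1$ if there is none. Call $(j_2,j_3,j_4)$ the *type* of $i$. We claim that
$$\|S_i\|_F^2\lesssim D^{-1}B^{-2j_2-2j_3}+B^{-2j_2-2j_4}.\tag{10}$$

Since $N_0<n$, it is rare for a given index to occur $B$ times in a given phase. Excluding these events, (9) proves (10) when $j_4=0$.

Otherwise let $j=j_4-1$. The window $I_j$ contains at most three queries to $i$. Define
$$G(x_{\le j})=4z_0\,\chi\Big(\frac{z_j}{2Br_j}\Big)\prod_{l<j}\chi_l\prod_{l=1}^j\prod_{t<t_l}\theta(w_{\nu_l,t}-2).$$
Its value and first two derivatives are $\lesssim1$, and
$$4\Omega_\lambda^\tau z_0=\Omega^\tau_{\nu_j}\tilde\chi_jG.\tag{11}$$

Work in the coordinates $x_{\le j}$. Let $x^1$ be a query to $i$ in phase $\tau$ with $\Omega_\lambda^\tau\ne0$. At $x^1$ we have $\|z_l\|\le2Br_l$ for all $l$, and $w_{\nu_l,t}>2$ for $t<t_l$.

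A query in $I_l\setminus I_{l-1}$, with $1\le l\le j$, was made while $u_{\nu_l,t_l-1}$ was live. By hypothesis it has $\|z_l\|>4Br_l$ or $w_{\nu_l,t_l-1}\le1$. In either case $G$ vanishes there, and its distance from $x^1$ is at least $r_l$.

Label the other queries $x^2,x^3$ in order of their windows. Replace missing or repeated points by very distant points where $G=0$. For $a=2,3$, if $j_a\ge1$ then $G(x^a)=0$ and $\|x^a-x^1\|\ge r_{j_a}$.

Apply Lemma 6 after rescaling $G$, using its first part if $j_2=0$ and its second otherwise. We obtain
$$\mathcal Q(x)=G(x^1)+A(x-x^1)+\|x-x^1\|^2b,$$
which equals $G$ at all three points and satisfies
$$\|A\|_F\lesssim B^{-j_2},\qquad\|b\|\lesssim B^{-j_2-j_3}.$$

Let $S_ie$ be the change in coefficients that adds $\langle e,\mathcal Q\rangle/\sqrt D$ to $Q_{i,\nu_j}$. By (4) and (11), it cancels the change in the key in phase $\tau$. It vanishes at the earlier queries to $i$ in $I_j$. Before $I_j$, the node $\nu_j$ has weight zero. Hence no answer changes.

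To compute the cost, expand
$$\mathcal Q=c+A_0z_0+A_1(z_1,\dots,z_j)+\|x_{\le j}\|^2b.$$
We have $\|x^1\|\lesssim r_j$, while its $z_0$-part has norm $\lesssim1$. Therefore
$$\|c\|\lesssim1+r_j\|A\|_F+r_j^2\|b\|,\qquad\|A_0\|_F\lesssim\|A\|_F+\|b\|,\qquad\|A_1\|_F\lesssim\|A\|_F+r_j\|b\|.$$
Comparison with (3) gives
$$\|S_i\|_F^2=\frac{\|c\|^2}{Dr_j^4}+\frac{\|A_0\|_F^2}{r_j^2}+\frac{\|A_1\|_F^2}{Dr_j^2}+\frac{\|b\|^2}{D}.$$
Since $r_j\ge B^{j_4-1}$ and $j_2\le j_3\le j_4$, this proves (10).

### C.3 Counting Repeated Indices

Put $p=N_0/n$ and fix a type. An index of this type occurs at distinct times: one in $I_0$, and one in $I_{j_a}$ for each $j_a\le J$. Take a union bound over these times, and use $pB^{J+1}\ge1$. A given index has this type with probability at most
$$\pi=\min\{p^3B^{j_2+j_3},\ p^4B^{j_2+j_3+j_4}\}.$$

Different indices occupy different times. The same union bound therefore shows that $s$ specified indices all have this type with probability at most $\pi^s$. If $X$ counts the indices of this type, then
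$$\mathbb P(X\ge s)\le\binom ns\pi^s\le(en\pi/s)^s.$$
So $X\le e^2n\pi+B$ outside a rare event.

There are at most $(m+2)^3\lesssim1$ types. Use the first bound on $\pi$ for the first term of (10), and the second bound for the second term. Since $j_3\le j_4$,
$$\|S\|_F^2\lesssim1+\frac{N_0^3}{n^2D}+\frac{N_0^4}{n^3}\le1+2dB^{-3c_2}+dB^{-4c_2}.$$
The implicit exponent does not depend on $c_2$. Choosing $c_2$ and then $C$ large makes $\|S\|_F^2\le B^{-4}D$. This proves Lemma 5. ∎
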